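# Eigenvalue Sorting and Exact Error Exponents of HKM Paths for Strictly Complementary Monotone Semidefinite Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Along an off-central path of the dual HKM direction, the eigenvalues $w_1\ge\dots\ge w_n$ of $XY/\mu$ are constant. We determine what a typical path does with these weights and how fast it approaches the solution set. The problem is a strictly feasible monotone semidefinite linear complementarity problem (SDLCP) with a strictly complementary solution $(X^*,Y^*)$, where $X^*$ has rank $m$ and $0<m<n$. The answer depends on a linear condition that we call sharpness. It holds for strictly monotone problems, and for semidefinite programs (SDPs) whose constraint map is injective on the tangent space to the rank $m$ matrices at $X^*$.

If the problem is sharp, every path converges. Now fix distinct weights. On a sharp problem almost every path *sorts* them: the $m$ largest end up on the range of $X^*$. On any other problem almost no path sorts, and almost every path has error exponent $1/2$. On a sharp SDP, the distance from almost every path to the solution set has exact order $\mu^\rho$ with $\rho=w_m/(w_m+w_{m+1})$. For NT paths the weights in this formula are replaced by their square roots. If a sharp SDP has more than one solution, the derivative of almost every dual HKM path with respect to $\sqrt\mu$ is bounded if and only if $w_m\ge3w_{m+1}$.

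## 1 Introduction.

The search directions of an interior point method form a vector field, and its integral curves are the continuous model of the method. This point of view goes back to Bayer and Lagarias [2]. The behavior of the curves as the gap parameter $\mu$ tends to zero describes how much accuracy is obtained from a given duality gap.

For SDP and SDLCP, much is known about paths defined by algebraic equations. Under strict complementarity, the central path of an SDP is within $O(\mu)$ of the solution set [12] and is analytic at $\mu=0$ [7]. Weighted paths are analytic in $\mu$ or in $\sqrt\mu$, depending on the symmetrization [15, 11]. Without strict complementarity, some root of $\mu$ restores analyticity [1, 13]. All the rates that arise in this way are rational powers of $\mu$.

The integral curves of the HKM and NT directions, called off-central paths, are harder to analyze. Sim and Zhao [20] introduced them and showed by an example that they need not be analytic in $\sqrt\mu$. In [21] they proved that a dual HKM path is analytic in $\sqrt\mu$ exactly when $Y_{12}/\mu$ is, where $Y_{12}$ is the off-diagonal block of $Y$. They obtained convergence under the hypothesis $Y_{12}=O(\mu^{1/2+\varepsilon})$. They also showed that the derivative with respect to $\sqrt\mu$ is bounded when the solution is unique, and asked whether uniqueness is needed. Sim studied analyticity in $\mu$ and NT paths [16, 17]. He used the paths to obtain superlinear convergence under additional hypotheses [18, 19], a question raised by the example of [9]. The criteria of [21] are conditions on the tail of a path. They do not tell us what to expect from a given problem and a typical initial point.

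In this paper we answer that question for the dual HKM direction, and by symmetry for the HKM direction. We assume strict feasibility and strict complementarity, with $0<m=\operatorname{rank}X^*<n$. The eigenvalues $w_1\ge\dots\ge w_n$ of $XY/\mu$ are constant along a path, and we call them its weights. On problems that are sharp (Definition 2.1), every path converges and divides its weights between the range of $X^*$ and the range of $Y^*$. For fixed distinct weights, all $\binom nm$ divisions occur. Each occurs on a set of initial points whose codimension is its number of inversions, so almost every path sorts. On problems that are not sharp, almost no path sorts and almost every path has error exponent $1/2$.

Sorting determines the rate. On a sharp SDP with distinct weights, almost every path is at distance of exact order $\mu^\rho$ from the solution set, where

$$\rho=\frac{w_m}{w_m+w_{m+1}}\quad\text{(dual HKM)},\qquad \rho=\frac{\sqrt{w_m}}{\sqrt{w_m}+\sqrt{w_{m+1}}}\quad\text{(NT)}.$$

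The HKM direction has exponent $1/2$ on the same problems. The problem data enter these formulas only through $m$. Typical paths close to the central path have $\rho$ close to $1/2$, although the central path itself has exponent $1$. Spreading the weights apart brings $\rho$ as close to $1$ as we wish. On sharp SDPs with several solutions, we also answer the question of [21] on bounded derivatives with an exact threshold.

Sorting by isospectral flows is classical for the Toda lattice [14, 5] and the double bracket flow [3]. These flows suggested the form of our results, although we use no theorem about them. The rescaling and the limiting linear constraints in Section 2 come from [21], which builds on [15, 11]. Our main new tool is an exact Lyapunov identity for the limiting ODE, valid at any distance from the central path.

Section 2 puts the rescaled ODE in autonomous form. Section 3 proves the Lyapunov identity and convergence. Section 4 contains the sorting theorem, and Section 5 the exponents. Section 6 shows that, on sharp SDPs, affine scaling iterates with a small fixed step behave in the same way. Section 7 states the limits of our results.

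### 1.1 Notation.

$S^n$ is the space of real symmetric $n\times n$ matrices, $\tilde n=n(n+1)/2$, and $U\bullet V=\operatorname{Tr}(U^TV)$. Norms of vectors and matrix variables are Euclidean, and $\operatorname{sym}(U)=(U+U^T)/2$. We write $f\asymp g$ if $f/g$ lies between two positive constants for small $\mu$. A dot denotes $\mu\,d/d\mu$. A prime denotes $d/ds$, where $s=-\log\mu$.

A subset of a manifold *has codimension $r$* if it is a nonempty countable union of smooth submanifolds of codimension $r$. Such a set is open if $r=0$ and has measure zero if $r>0$.

## 2 Off-Central Paths and Their Rescaled ODE.

We study the SDLCP

$$XY=0,\qquad A(X)+B(Y)=q,\qquad X,Y\succeq0,\tag{1}$$

where $A,B:S^n\to\mathbb R^{\tilde n}$ are linear. Let $\mathcal S$ be its solution set and $\mathcal L=\{(U,V):A(U)+B(V)=0\}$. A subspace of pairs is *monotone* if $U\bullet V\ge0$ on it. We call (1) an SDP if $\mathcal L=L\times L^\perp$ for a subspace $L\subset S^n$. The following assumptions hold throughout.

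**Assumption 2.1** *The space $\mathcal L$ is monotone and has dimension $\tilde n$. There is a strictly feasible pair, that is, one with $X,Y\succ0$ and $A(X)+B(Y)=q$.*

**Assumption 2.2** *There is a solution $z^*=(X^*,Y^*)$ with $X^*+Y^*\succ0$, and $m=\operatorname{rank}X^*$ satisfies $0<m<n$.*

We partition matrices into blocks of sizes $m$ and $n-m$, in a basis where $X^*=\operatorname{diag}(X^*_{11},0)$ and $Y^*=\operatorname{diag}(0,Y^*_{22})$. Put $d=m(n-m)$. A pair $z=(X,Y)$ is the sum of three pairs $z_0,z_1,z_2$, which retain the blocks

$$z_0:(X_{11},Y_{22}),\qquad z_1:(X_{12},Y_{12}),\qquad z_2:(X_{22},Y_{11}).$$

Monotonicity gives, for every feasible pair,

$$X\bullet Y^*+X^*\bullet Y\le X\bullet Y.\tag{2}$$

In particular, every solution has $z_1=z_2=0$.

**Definition 2.1** *Let*
$$\mathcal K=\{U_{12}:\ (U,V)\in\mathcal L,\ U_{22}=0,\ V_{11}=0,\ V_{12}=0\},\qquad \delta=\dim\mathcal K.$$
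*The problem is* **sharp** *if $\delta=0$.*

**Remark 2.1** The pairs in Definition 2.1 have $U\bullet V=0$. Hence every strictly monotone problem, meaning one with $U\bullet V>0$ on $\mathcal L\setminus\{0\}$, is sharp.

For an SDP, let $\mathcal T=\{U:U_{22}=0\}$ be the tangent space at $X^*$ to the matrices of rank $m$. The SDP is sharp if $L\cap\mathcal T=\{0\}$. This is the injectivity condition familiar from low-rank recovery [4]. If, in addition, there are more than $\dim\mathcal T$ independent constraints, then $L^\perp\cap\mathcal T^\perp\ne\{0\}$ and the dual solution is not unique. An SDP with a unique primal solution and fewer than $\dim\mathcal T$ constraints is not sharp.

**Definition 2.2** ([20]) *The* **off-central path** *through a strictly feasible pair $z^0$ is the solution $z(\mu)=(X(\mu),Y(\mu))$, $0<\mu\le1$, of*

$$(\dot X,\dot Y)\in\mathcal L,\qquad \dot X+\mathcal E_{X,Y}(\dot Y)=X,\qquad z(1)=z^0.\tag{3}$$

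*For the dual HKM direction, $\mathcal E_{X,Y}(V)=\operatorname{sym}(XVY^{-1})$. For the NT direction, $\mathcal E_{X,Y}(V)=SVS$, where $S\succ0$ and $SYS=X$. The HKM direction is the dual HKM direction with $X$ and $Y$ interchanged.*

We treat two cases together:

- **Case (H):** the dual HKM direction, for any problem. Put $\nu=1$.
- **Case (N):** the NT direction, for a sharp SDP. Put $\nu=1/2$.

In both cases $\mathcal E_{X,Y}$ is analytic in $(X,Y)$. For invertible $G$ and $c>0$,

$$\mathcal E_{GXG^T,\;cG^{-T}YG^{-1}}(cG^{-T}VG^{-1})=G\,\mathcal E_{X,Y}(V)\,G^T.\tag{4}$$

The congruence $(X,Y)\mapsto(GXG^T,G^{-T}YG^{-1})$ preserves monotonicity and the spectrum of $XY$. It can bring any positive definite pair to the *normal form* $X=\operatorname{diag}(a_1,\dots,a_n)$, $Y=I$. For a block diagonal pair, $G$ can be taken block diagonal. In normal form, $\mathcal E$ multiplies the $(i,j)$ entry by $(a_i+a_j)/2$ or by $\sqrt{a_ia_j}$. Thus $\mathcal E$ is self-adjoint and positive definite.

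**Lemma 2.1** *Let $\mathcal N$ be a monotone subspace of dimension $\tilde n$ and $\mathcal G$ a positive definite operator on $S^n$. Then $(U,V)\mapsto U+\mathcal G(V)$ is a bijection from $\mathcal N$ to $S^n$. The same holds for block diagonal matrices, with $\tilde n-d$ in place of $\tilde n$.*

*Proof.* On the kernel, $0\le U\bullet V=-V\bullet\mathcal G(V)$, so $U=V=0$. The dimensions agree. **QED**

In normal form, the derivative of $\operatorname{Tr}((XY)^k)$ in the direction $(U,V)$ is

$$k\sum_i a_i^{k-1}\,(U+\mathcal E(V))_{ii}.\tag{5}$$

By (3) and (5), $\operatorname{Tr}((XY)^k)/\mu^k$ is constant along a path. So the eigenvalues $w_1\ge\dots\ge w_n$ of $XY/\mu$, the **weights**, are constant. By (5) and Lemma 2.1, wherever the eigenvalues of $XY$ are distinct, their differentials are independent on any space $\mathcal N$ as in the lemma.

We now rescale as in [21]. Put $t=\sqrt\mu$ and $\Delta_tz=z_0+tz_1+t^2z_2$, and write $z=\Delta_t\tilde z$ with $\tilde z=(\tilde X,\tilde Y)$. This is the transformation in (4) with $G=\operatorname{diag}(I,tI)$ and $c=t^2$. Define

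$$\mathcal L_j=\{z_j:\ z\in\mathcal L,\ z_i=0\text{ for }i>j\},\qquad \bar{\mathcal L}=\mathcal L_0\oplus\mathcal L_1\oplus\mathcal L_2.$$

Choose a linear map $T:\bar{\mathcal L}\to\mathcal L$ such that, for $\zeta\in\mathcal L_j$, the difference $T\zeta-\zeta$ has only components of index less than $j$. Then $T$ is bijective. The map $T_t=\Delta_t^{-1}T\Delta_t$ is polynomial in $t$, and $T_0\zeta=\zeta$.

**Lemma 2.2** *For every real $t$, the space $T_t\bar{\mathcal L}$ is monotone of dimension $\tilde n$. Moreover:*

*(a) $U_{11}\bullet V_{11}+U_{22}\bullet V_{22}=0$ whenever $(U_{11},V_{22})\in\mathcal L_0$ and $(U_{22},V_{11})\in\mathcal L_2$.*

*(b) $\dim\mathcal L_1=d$ and $\dim(\mathcal L_0\oplus\mathcal L_2)=\tilde n-d$.*

*(c) $\mathcal L_1=\{(x+My,\,y):x\in\mathcal K,\ y\in\mathcal K^\perp\}$, where $M$ is a linear operator on $\mathcal K^\perp$ with $y\bullet My\ge0$. For an SDP, $M=0$.*

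*Proof.* The map $\Delta_t$ multiplies $U\bullet V$ by $t^2$. This gives monotonicity for $t\ne0$, and continuity gives it for $t=0$. Applying it to $\pm\zeta_0+\zeta_2$ proves (a).

The map $(U,V)\mapsto U+V$ is injective on a monotone space. Hence the two dimensions in (b) are at most $d$ and $\tilde n-d$. Their sum is $\tilde n$, which proves (b).

By definition, $\mathcal K=\{x:(x,0)\in\mathcal L_1\}$. If $(u,y)\in\mathcal L_1$, then $(u+x)\bullet y\ge0$ for all $x\in\mathcal K$, so $y\in\mathcal K^\perp$. By (b), every $y\in\mathcal K^\perp$ occurs. Let $My$ be the projection of $u$ on $\mathcal K^\perp$. For an SDP, $\mathcal L_1$ is a product of two subspaces, so $M=0$. **QED**

Let $\Omega$ be the open set of $(t,\zeta)\in\mathbb R\times\bar{\mathcal L}$ for which $\tilde z=z^*+T_t\zeta$ is a positive definite pair. For each $t>0$, its slice parametrizes the strictly feasible pairs by

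$$z=\Delta_t\tilde z=z^*+\zeta_0+t\,T\zeta_1+t^2\,T\zeta_2.\tag{6}$$

By Lemma 2.1, there is a unique $\eta=\eta(t,\zeta)\in\bar{\mathcal L}$, analytic on $\Omega$, such that

$$(U,V)=T_t\eta\quad\text{satisfies}\quad U+\mathcal E_{\tilde X,\tilde Y}(V)=\tilde X.\tag{7}$$

By (4), equation (3) says that $\dot z=T\Delta_t\eta$. Differentiating (6), we obtain the autonomous analytic system

$$t'=-\tfrac12t,\qquad \zeta'=\tfrac12\zeta_1+\zeta_2-\eta(t,\zeta).\tag{8}$$

We use the coordinates

$$p=\zeta_0+\zeta_2,\qquad v=(t,x,y),\quad\text{where }\zeta_1=(x+My,\,y).$$

Let $\Omega_w\subset\Omega$ be the set on which $\tilde X\tilde Y$ has spectrum $w$.

**Proposition 2.1**

*(a) The set $\Omega_w$ is invariant under (8), and $\Omega_w\cap\{0\le t\le1\}$ is compact.*

*(b) System (8) is symmetric under $v\mapsto-v$. Near $v=0$ it has the form*
$$v'=H(v,p)\,v,\qquad p'=O(\|v\|^2),\tag{9}$$
*where $H$ is an analytic matrix function.*

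*(c) On compact subsets of $\Omega$, for small $t>0$, we have $\operatorname{dist}(z,\mathcal S)\asymp\|z_1\|+\|z_2\|\asymp t\|v\|$.*

*Proof.* (a) For $t\ne0$, the matrix $XY$ is similar to $t^2\tilde X\tilde Y$. Hence $\operatorname{Tr}((\tilde X\tilde Y)^k)$ is a first integral for $t\neq0$, and by continuity on all of $\Omega$.

Let $0<t\le1$. Monotonicity against a fixed strictly feasible pair $(X^1,Y^1)$ gives
$$X\bullet Y^1+X^1\bullet Y\le X\bullet Y+X^1\bullet Y^1,$$
which bounds $\tilde z_0=z_0$. Inequality (2) bounds $\tilde z_2$, and positive definiteness then bounds $\tilde z_1$. Since $\det\tilde X\det\tilde Y=\prod w_i$, the eigenvalues of $\tilde X$ and $\tilde Y$ stay away from zero. Taking a limit along a path, we find a positive definite pair in $z^*+\bar{\mathcal L}$. Monotonicity against this pair gives the same bounds at $t=0$. Finally, $\zeta$ is bounded because $T_t$ is injective and continuous in $t$.

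(b) The map $\Delta_{-1}$ is congruence by $\operatorname{diag}(I,-I)$, and $T_{-t}\Delta_{-1}=\Delta_{-1}T_t$. The symmetry therefore follows from (4). At $v=0$ the pair $\tilde z$ is block diagonal, and $\eta=\zeta_2$ solves (7). So these points are equilibria. As $p'$ is even in $v$, we get (9).

(c) For small $t$, the pair $z^*+\zeta_0$ is a solution. Thus (6) gives $\operatorname{dist}(z,\mathcal S)=O(t\|v\|)$. Conversely, solutions have $z_1=z_2=0$, whereas $\|z_2\|\asymp t^2$ and $z_1=t\zeta_1+O(t^2)$. **QED**

## 3 Convergence of Off-Central Paths.

In this section the weights are arbitrary. We follow the part of the normalized gap that is carried by the first block,

$$\Phi=\tilde X_{11}\bullet\tilde Y_{11}=X_{11}\bullet Y_{11}/\mu.$$

Put $P=\operatorname{diag}(I,0)$. In computations at $t=0$ we omit the tildes, and we write $Z_1=\operatorname{diag}(X_{11},0)$ and $Z_2=\operatorname{diag}(0,X_{22})$.

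**Proposition 3.1** *At $t=0$, with $(U,V)$ as in (7), we have in Case (H)*

$$\Phi'=\big\|X^{1/2}(V-PY)Y^{-1/2}\big\|^2+U\bullet V.\tag{10}$$

*In both cases, on each compact subset of $\Omega\cap\{t=0\}$ there is $c>0$ such that $\Phi'\ge c\|y\|^2$.*

*Proof.* By (8), $X_{11}'=-U_{11}$ and $Y_{11}'=Y_{11}-V_{11}$. Lemma 2.2(a) gives $U_{11}\bullet Y_{11}+X_{22}\bullet V_{22}=0$. Hence

$$\Phi'=\Phi-X_{11}\bullet V_{11}+X_{22}\bullet V_{22}.\tag{11}$$

In Case (H), we expand the square in (10) and use (7):

$$\begin{aligned}
\operatorname{Tr}\big(X(V-PY)Y^{-1}(V-YP)\big)&=V\bullet\mathcal E(V)-2\operatorname{sym}(PX)\bullet V+\Phi\\
&=(X-U)\bullet V-2X_{11}\bullet V_{11}-2X_{12}\bullet V_{12}+\Phi\\
&=\Phi'-U\bullet V.
\end{aligned}$$

This is (10). Since $V$ is symmetric, the skew-symmetric part of $V-PY$ has squared norm $\|Y_{12}\|^2/2=\|y\|^2/2$. Also $U\bullet V\ge0$. The inequality follows.

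In Case (N), we have $X=Z_1+Z_2$ and $U\bullet V=0$. So $V\bullet\mathcal E(V)=X\bullet V$, and (11) becomes

$$\Phi'=\Phi-\big(2Z_1\bullet V-V\bullet\mathcal E(V)\big)\ge\Phi-Z_1\bullet\mathcal E^{-1}(Z_1).$$

Now $\Phi=Z_1\bullet Y=Z_1\bullet\mathcal E^{-1}(X)$. With $R=(S^{-1})_{12}$, we get

$$\Phi'\ge Z_1\bullet\mathcal E^{-1}(Z_2)=\big\|X_{11}^{1/2}RX_{22}^{1/2}\big\|^2.$$

Finally, $Y=S^{-1}XS^{-1}$ gives $y=(S^{-1})_{11}X_{11}R+RX_{22}(S^{-1})_{22}=O(\|R\|)$. **QED**

**Theorem 3.1** *In Cases (H) and (N), every path satisfies $Y_{12}(\mu)=o(\sqrt\mu)$. If the problem is sharp, then $(\tilde X,\tilde Y)$ converges to a block diagonal positive definite pair, and the path converges to a strictly complementary solution.*

*Proof.* The trajectory of (8) stays in a compact subset of $\Omega$, and $\Phi'$ is an analytic function on $\Omega$. By Proposition 3.1, there are $c,C>0$ such that $\Phi'\ge c\|y\|^2-Ct$ for large $s$. Equivalently,
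$$(\Phi-2Ct)'\ge c\|y\|^2.$$
Since $\Phi$ is bounded, $\int^\infty\|y\|^2ds<\infty$. Since $y'$ is bounded, $y\to0$. Therefore $Y_{12}=ty+O(t^2)=o(t)$.

If the problem is sharp, then $v=(t,y)$ tends to zero and is square integrable. By (9), $p$ converges. Hence $\tilde z$ converges to a block diagonal pair, which is positive definite by compactness. The path $z=\Delta_t\tilde z$ converges to the component of index $0$ of this pair. **QED**

## 4 Sorting of the Weights.

From now on we fix distinct weights $w_1>\dots>w_n>0$. By (5) and Lemma 2.1, $\Omega_w$ is an analytic manifold of dimension $\tilde n-n+1$. Its slice at $t=1$ is the compact manifold

$$\mathcal M_w=\{\text{strictly feasible }(X^0,Y^0):\ X^0Y^0\text{ has spectrum }w\}.$$

"Almost every path" refers to the volume measure on the initial points in $\mathcal M_w$.

For a set $J\subset\{1,\dots,n\}$ with $m$ elements, let
$$\operatorname{inv}(J)=\#\{(i,j):\ i\in J,\ j\notin J,\ i>j\}.$$
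This number vanishes only for $J_0=\{1,\dots,m\}$. A path has **type** $J$ if the eigenvalues of $X_{11}Y_{11}/\mu$ converge to $w_i$, $i\in J$. It **sorts** if it has type $J_0$.

Let $\mathcal C_J$ be the set of points of $\Omega_w$ with $v=0$ at which $\tilde X_{11}\tilde Y_{11}$ has the eigenvalues $w_i$, $i\in J$. By Theorem 3.1, the trajectory of every path of a sharp problem converges to a point of some $\mathcal C_J$. The path then has type $J$.

**Lemma 4.1** *Each $\mathcal C_J$ is a nonempty compact analytic manifold of dimension $\dim\Omega_w-d-1$.*

*Proof.* Let $\mathcal P$ be the set of positive definite pairs in $z^*+(\mathcal L_0\oplus\mathcal L_2)$. Let $\mathcal P_J$ be the open subset on which the eigenvalues of $XY$ are distinct and those of the first block occupy the positions $J$. Consider the eigenvalue map from $\mathcal P_J$ to the connected set $\{w_1>\dots>w_n>0\}$. It is a submersion by (5) and Lemma 2.1. It is proper by the bounds in the proof of Proposition 2.1(a). Its fibers therefore have the stated form, and it is onto as soon as $\mathcal P_J\ne\emptyset$.

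There is a strictly feasible pair with $XY=I$ [10]. An accumulation point of its rescaled dual HKM path has $\tilde X\tilde Y=I$, and $\tilde Y_{12}=0$ by Theorem 3.1. So this point belongs to $\mathcal P$. Bring it to the normal form $(I,I)$. There the map $(X,Y)\mapsto Y^{1/2}XY^{1/2}$ has derivative $U+V$. By Lemma 2.1, the image of $\mathcal P$ contains all block diagonal symmetric matrices near $I$. Hence every $\mathcal P_J$ is nonempty. **QED**

Next we linearize at a point of $\mathcal C_J$. We apply a block diagonal congruence to the problem so that the point is in normal form, $X=\operatorname{diag}(D_1,D_2)=\operatorname{diag}(a_1,\dots,a_n)$ and $Y=I$. The entries of $y$ are indexed by $i\le m<j$. Let $\Pi$ be the orthogonal projection on $\mathcal K^\perp$, and define operators on $\mathcal K^\perp$ by
$$\Sigma y=\Pi(D_1y+yD_2),\qquad \Gamma y=\Pi(D_1y-yD_2).$$

**Lemma 4.2** *At a point of $\mathcal C_J$, the eigenvalues of $H(0,p)$ are $-1/2$, zero repeated $\delta$ times, and the eigenvalues of $-\Lambda$, where $\Lambda$ is an operator on $\mathcal K^\perp$ with the following properties.*

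*(a) In Case (H), $\Lambda=\frac12(2M+\Sigma)^{-1}\Gamma$. For a sharp SDP, in both cases,*
$$(\Lambda y)_{ij}=\Big(\frac{a_i^\nu}{a_i^\nu+a_j^\nu}-\frac12\Big)y_{ij}.\tag{12}$$

*(b) The eigenvalues of $\Lambda$ have modulus at most $\frac12\cdot\frac{w_1-w_n}{w_1+w_n}$.*

*(c) If $\delta=0$ or $J=J_0$, then $\Lambda$ has no eigenvalue on the imaginary axis, and it has exactly $\operatorname{inv}(J)$ eigenvalues with negative real part.*

*Proof.* The equation $t'=-t/2$ gives the eigenvalue $-1/2$. For the others we set $t=0$ and work to first order in $(x,y)$. By symmetry, the diagonal blocks of $U$ and $V$ have no first-order terms, so they are those of $Z_2$ and $P$. Put $u=V_{12}$. By (8), $y'=y/2-u$.

In Case (H), the off-diagonal block of (7) is
$$U_{12}+\tfrac12\big(D_1u-D_1y+X_{12}+uD_2\big)=X_{12}.$$
Here $X_{12}=x+My$ and $U_{12}\in Mu+\mathcal K$. Applying $\Pi$ gives $(2M+\Sigma)(u-y/2)=\frac12\Gamma y$. Thus $y'=-\Lambda y$. Furthermore, every point with $t=0$ and $y=0$ is an equilibrium, because
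$$\tfrac12\zeta_1+\zeta_2=(X-\operatorname{sym}(XP),\,PY)$$
solves (7) there. The directions $x$ therefore give $\delta$ zero eigenvalues. If $M=0$ and $\delta=0$, we obtain (12).

In Case (N), $U_{12}=0$. So $V=S^{-1}Z_1S^{-1}$ to first order. With $R=(S^{-1})_{12}$, we have $u=D_1^{1/2}R$ and $y=D_1^{1/2}R+RD_2^{1/2}$. This gives (12), from which (b) and (c) follow.

It remains to prove (b) and (c) in Case (H). If $\Lambda y=\lambda y$ with $y\neq0$ complex, then
$$2\lambda\,\langle y,(2M+\Sigma)y\rangle=\langle y,\Gamma y\rangle\in\mathbb R,\qquad \operatorname{Re}\langle y,(2M+\Sigma)y\rangle\ge\langle y,\Sigma y\rangle>0.$$
Since $|a_i-a_j|/(a_i+a_j)\le(w_1-w_n)/(w_1+w_n)$, this proves (b). It also shows that an eigenvalue on the imaginary axis must be zero, and then $\Gamma y=0$.

Under the hypothesis of (c), $\Gamma$ is nonsingular and has $\operatorname{inv}(J)$ negative eigenvalues. So no eigenvalue of $\Lambda$ meets the imaginary axis when $M$ is replaced by $\theta M$, $0\le\theta\le1$. At $\theta=0$, the operator $\Sigma^{-1}\Gamma$ has the inertia of $\Gamma$. **QED**

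We need two classical facts about ODEs. The first is Perron's theorem [8, Chapter X, §11]: *if $v'=H(s)v$, where $H(s)$ is continuous and tends to $H_\infty$, and $v\not\equiv0$, then $\lim_{s\to\infty}s^{-1}\log\|v(s)\|$ exists and is the real part of an eigenvalue of $H_\infty$.* The second is the strong stable manifold theorem with parameters. We include its standard proof.

**Lemma 4.3** *Let $\mathcal C$ be a submanifold of zeros of a smooth vector field $F$, and let $\gamma>0$. Suppose that at each $c\in\mathcal C$, the derivative $DF(c)$ has no eigenvalue with real part $-\gamma$ and exactly $r$ eigenvalues with smaller real part. Let $E_c$ be the invariant subspace of these $r$ eigenvalues.*

*Then the set of points whose trajectories converge to a point of $\mathcal C$ at rate $O(e^{-\gamma s})$ is a countable union of locally invariant submanifolds of dimension $\dim\mathcal C+r$. On each of them the limit map is a submersion to $\mathcal C$. Through each $c\in\mathcal C$ there is such a submanifold with tangent space $T_c\mathcal C\oplus E_c$.*

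*Proof.* Work in a chart at $c_0\in\mathcal C$. Put $N=DF(c_0)$ and $g(c,u)=F(c+u)-Nu$, and let $Q$ be the spectral projection on $E_{c_0}$. The trajectories $c+u(s)$ in the chart with $u=O(e^{-\gamma s})$ are the solutions of
$$u(s)=e^{sN}\xi+\int_0^se^{(s-\sigma)N}Q\,g(c,u(\sigma))\,d\sigma-\int_s^\infty e^{(s-\sigma)N}(I-Q)\,g(c,u(\sigma))\,d\sigma,\qquad\xi\in E_{c_0}.$$

Use the norm $\sup_{s\ge0}e^{\gamma s}\|u(s)\|$. Since $g(c,0)=0$, the right side is smooth in $(c,\xi,u)$. Its derivative in $u$ vanishes at $(c_0,0,0)$. The implicit function theorem gives a unique small solution $u_{c,\xi}$, which is smooth in $(c,\xi)$ and has $u_{c,0}=0$. The map $(c,\xi)\mapsto c+u_{c,\xi}(0)$ is an immersion at $(c_0,0)$ with the stated tangent space. Its image is locally invariant by uniqueness.

Any trajectory that converges at rate $O(e^{-\gamma s})$ to a point near $c_0$ has small norm after a time shift, so it enters this image. Take the preimages under the flow at integer times, and cover $\mathcal C$ by countably many charts. **QED**

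We apply Lemma 4.3 on $\Omega_w$. The first integrals are even in $v$, so the tangent space of $\Omega_w$ at a point of $\mathcal C_J$ is the sum of the tangent space of $\mathcal C_J$ and the $v$-space. The linearization of (8) is zero on the first summand and $H(0,p)$ on the second.

Trajectories cross the slice $t=1$ transversally. Hence codimensions, and the submersion property of the limit map, pass from $\Omega_w$ to $\mathcal M_w$. If $\gamma<1/2$, then $E_c$ contains a vector with nonzero $t$-component. The set in Lemma 4.3 then contains points with small $t>0$, and by Proposition 2.1(a) it meets $\mathcal M_w$.

We can now prove the main theorem of this section.

**Theorem 4.1** *Fix distinct weights.*

*(a) Suppose that the problem is sharp. In Cases (H) and (N), every path has a type, and the set of initial points of type $J$ has codimension $\operatorname{inv}(J)$ in $\mathcal M_w$. In particular, all $\binom nm$ types occur, and the paths that sort form an open set of full measure.*

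*(b) Suppose that the problem is not sharp. Then the dual HKM paths that sort form a set of codimension $\delta$ in $\mathcal M_w$, which has measure zero.*

*Proof.* (a) By Lemma 4.2 and compactness, there is $\gamma>0$ such that, on $\mathcal C_J$, all eigenvalues of $H(0,p)$ have real part of modulus at least $2\gamma$. Exactly $1+d-\operatorname{inv}(J)$ of them have negative real part.

On a path of type $J$ we have $v\to0$, and $p$ converges. Perron's theorem and (9) show that both converge at rate $O(e^{-\gamma s})$. So the paths of type $J$ are exactly those described by Lemma 4.3 with $\mathcal C=\mathcal C_J$. By Lemma 4.1, their codimension is $\operatorname{inv}(J)$.

(b) Consider an accumulation point of the trajectory of a path that sorts. By Theorem 3.1 it has $\tilde Y_{12}=0$, so a block diagonal congruence makes $\tilde Y=I$. Then $\tilde X$ has spectrum $w$ and $\operatorname{Tr}\tilde X_{11}=w_1+\dots+w_m$. This is the equality case of Ky Fan's maximum principle [6]. Since $w_m>w_{m+1}$, the first $m$ coordinate vectors span the eigenspace of the $m$ largest eigenvalues. Hence $\tilde X_{12}=0$, and the point lies in $\mathcal C_{J_0}$.

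Near $\mathcal C_{J_0}$, the set $\hat{\mathcal C}=\Omega_w\cap\{t=0,\ y=0\}$ is a manifold of equilibria of codimension $1+d-\delta$. By Lemma 4.2 and continuity, the linearization there has $1+d-\delta$ eigenvalues with real part below $-\gamma$, for some $\gamma>0$. Lemma 4.3, applied to $\hat{\mathcal C}$, shows that all trajectories starting near $\mathcal C_{J_0}$ converge at rate $O(e^{-\gamma s})$.

Thus a path sorts exactly when its trajectory converges to a point of $\mathcal C_{J_0}$ at this rate. Lemma 4.3, applied to $\mathcal C_{J_0}$ with $r=1+d-\delta$, gives codimension $\delta$. **QED**

## 5 Error Exponents.

The **error exponent** of a path is the supremum of the numbers $\rho$ for which $\operatorname{dist}(z(\mu),\mathcal S)=O(\mu^\rho)$. By Proposition 2.1(c), it lies in $[1/2,1]$.

**Theorem 5.1** *Fix distinct weights.*

*(a) If the problem is not sharp, almost every dual HKM path has error exponent $1/2$.*

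*(b) If the problem is sharp, then in Cases (H) and (N) almost every path satisfies*
$$\lim_{\mu\to0}\frac{\log\operatorname{dist}(z(\mu),\mathcal S)}{\log\mu}=\frac12+\lambda\in\Big(\frac12,\ \frac{w_1}{w_1+w_n}\Big],$$
*where $\lambda$ is the smallest real part of an eigenvalue of $\Lambda$ at the limit point.*

*(c) For a sharp SDP, almost every dual HKM path $(\nu=1)$ and almost every NT path $(\nu=1/2)$ satisfies*
$$\operatorname{dist}(z(\mu),\mathcal S)\asymp\mu^\rho,\qquad \rho=\frac{w_m^\nu}{w_m^\nu+w_{m+1}^\nu}.\tag{13}$$

*Proof.* (a) Suppose that the exponent exceeds $1/2$. Then $v$ decays exponentially in $s$. By (9), the trajectory converges exponentially to a point $c$ of some $\mathcal C_J$. Choose a rational $\gamma>0$ below its rate such that no eigenvalue at $c$ has real part $-\gamma$. Lemma 4.3 applies to a neighborhood of $c$ in $\mathcal C_J$, which we take from a countable base. By Lemma 4.2, $r\le1+d-\delta$. So these paths lie in countably many sets of codimension at least $\delta$.

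(b) Almost every path sorts. For such a path, Lemma 4.2 gives $0<\lambda\le\frac12\cdot\frac{w_1-w_n}{w_1+w_n}$. By Perron's theorem, the limit $\beta=-\lim s^{-1}\log\|v\|$ exists and is at least $\lambda$. If $\beta>\lambda$, choose a rational $\gamma\in(\lambda,\beta)$ as in (a). Then $r\le d$, so these paths form a null set. Hence $\beta=\lambda$ almost everywhere, and Proposition 2.1(c) gives the result.

(c) At the limit of a path that sorts, take the normal form with $a_i=w_i$. By (12), the smallest eigenvalue of $\Lambda$ is $\lambda=\rho-1/2$, and it is simple. Let $v_*$ be the corresponding eigenvector of $H(0,p_\infty)$. Its only nonzero coordinate is $y_{m,m+1}=1$.

By (b) and (9), for almost every path and every $\varepsilon>0$,
$$v'=H(0,p_\infty)v+O(e^{-2(\lambda-\varepsilon)s}).$$
Variation of constants gives, for some $\varepsilon'>0$ and some real $h$,

$$v(s)=h\,e^{-\lambda s}v_*+O(e^{-(\lambda+\varepsilon')s}).\tag{14}$$

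Here $h\ne0$, because $\beta=\lambda$. Proposition 2.1(c) now gives (13). **QED**

**Remark 5.1** For an SDP, $\mathcal L_1=\mathcal K\times\mathcal K^\perp$, so interchanging $X$ and $Y$ replaces $\delta$ by $d-\delta$. By Theorem 5.1(a), almost every HKM path of a sharp SDP has exponent $1/2$. On these problems the three directions are therefore strictly ordered by exponent: HKM, then NT, then dual HKM. If all ratios $w_i/w_{i+1}$ equal $\theta>1$, the dual HKM exponent is $\theta/(\theta+1)$, whatever the value of $m$.

**Remark 5.2** If a path is analytic in $\mu^{1/N}$, then by Proposition 2.1(c) its exponent is a multiple of $1/N$. Hence almost no dual HKM path of a sharp problem is analytic in $\sqrt\mu$. For a sharp SDP with $\rho$ irrational, almost no path is analytic in any root of $\mu$.

When the solution is not unique, a path also moves parallel to the solution set. We show that this motion decays more slowly than the distance to that set. At a point of $\mathcal C_{J_0}$, let $e$ and $f$ be nonzero vectors with
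$$Y_{11}X_{11}e=w_me,\qquad X_{22}Y_{22}f=w_{m+1}f.$$

**Lemma 5.1** *Let $(U_{11},V_{22})\in\mathcal L_0$ be nonzero. Then, at almost every point of $\mathcal C_{J_0}$,*

$$\frac{e^TU_{11}e}{e^TX_{11}e}\ne\frac{f^TV_{22}f}{f^TY_{22}f}.\tag{15}$$

*Proof.* We first show that the map from $\mathcal C_{J_0}$ to the pair of lines $(\mathbb Re,\mathbb Rf)$ is a submersion. In normal form, consider a variation $(\hat U,\hat V)\in\mathcal L_0\oplus\mathcal L_2$. It changes the eigenvalues by $\hat U_{ii}+w_i\hat V_{ii}$. It changes the components of $e$ and $f$ by
$$\frac{\hat U_{im}+w_m\hat V_{im}}{w_m-w_i}\quad(i<m),\qquad \frac{\hat U_{j,m+1}+w_j\hat V_{j,m+1}}{w_{m+1}-w_j}\quad(j>m+1).$$
These quantities can be prescribed independently, by Lemma 2.1 with $\mathcal G$ an entrywise multiplication by positive numbers. So the map is a submersion. Each connected component of $\mathcal C_{J_0}$ is compact, and therefore maps onto the whole product of projective spaces.

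The two sides of (15) are analytic. If they agreed on a set of positive measure, they would agree on a component. Then $e^TU_{11}e$ and $f^TV_{22}f$ would have the same sign for all nonzero $e$ and $f$. So $U_{11}$ and $V_{22}$ would be both positive definite, both negative definite, or both zero. The last case is excluded by hypothesis. The first two contradict $U_{11}\bullet Y_{11}+X_{22}\bullet V_{22}=0$. **QED**

**Theorem 5.2** *Consider a sharp SDP with more than one solution $(X,Y)$. Fix distinct weights, and let $\rho$ be as in (13). Then almost every dual HKM path and almost every NT path satisfies*
$$\|z(\mu)-z(0)\|\asymp\mu^{2\rho-1},\qquad \Big\|\frac{dz}{d\sqrt\mu}\Big\|\asymp\mu^{2\rho-3/2}.$$
*The derivative is thus bounded near zero if and only if $w_m\ge3w_{m+1}$ for the dual HKM direction, and if and only if $w_m\ge9w_{m+1}$ for the NT direction.*

*Proof.* Take a path that satisfies (14), with its limit in normal form. We compute the quadratic term of $p'$ in the direction $v_*$. Put $a=w_m$ and $b=w_{m+1}$, and evaluate at $p=p_\infty$, $v=\tau v_*$. Then $X=\operatorname{diag}(w)$, and $Y$ differs from $I$ only in the entries $Y_{m,m+1}=Y_{m+1,m}=\tau$.

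We claim that $V^\circ=\mathcal E^{-1}(Z_1)$ is the direct sum of $I_{m-1}$, the block

$$\begin{pmatrix}1-\kappa\tau^2/a&\rho\tau\\ \rho\tau&\kappa\tau^2/b\end{pmatrix}+O(\tau^3),\tag{16}$$

and a zero matrix, where $\kappa>0$. Only the $2\times2$ block needs checking.

In Case (H), take $\kappa=ab/(a+b)$ and no error term. Then
$$V^\circ Y^{-1}=\begin{pmatrix}1&-(1-\rho)\tau\\ \rho\tau&0\end{pmatrix},$$
and $\operatorname{sym}(XV^\circ Y^{-1})=\operatorname{diag}(a,0)$ because $a(1-\rho)=b\rho$.

In Case (N), the off-diagonal entry of $S^{-1}$ is $r=\tau/(\sqrt a+\sqrt b)+O(\tau^3)$. The diagonal entries of $V^\circ=S^{-1}Z_1S^{-1}=Y-S^{-1}Z_2S^{-1}$ are $1-br^2$ and $ar^2$, and its off-diagonal entry is $\sqrt a\,r+O(\tau^3)$. So (16) holds with $\kappa=ab/(\sqrt a+\sqrt b)^2$.

Equation (7) reads $(U-Z_2)+\mathcal E(V-V^\circ)=0$, and $U$ is block diagonal. By (8), $-p'$ is the block diagonal part of $(U-Z_2,\,V-P)$, which is $O(\tau^2)$. The off-diagonal blocks of $V$ and $V^\circ$ are odd in $\tau$ and agree to first order. It follows from (16) that
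$$p'=-\kappa\tau^2\xi+O(\tau^3),$$
where $\xi=(\hat U,\hat V)\in\mathcal L_0\oplus\mathcal L_2$ is the solution of
$$\hat U+\mathcal E_{X,I}(\hat V)=\operatorname{diag}(-ee^T,\ ff^T).$$
Here $e$ and $f$ are the unit coordinate vectors belonging to $w_m$ and $w_{m+1}$.

Suppose that $\xi_0=0$. Then $(ff^T,-ee^T/a)\in\mathcal L_2$. By Lemma 2.2(a), the two sides of (15) are equal for every element of $\mathcal L_0$. Both sides are invariant under block diagonal congruence, and $\mathcal L_0\ne\{0\}$ because the solution is not unique. So, by Lemma 5.1, $\xi_0=0$ only on a null set of limit points. The limit map is a submersion by Lemma 4.3. Hence $\xi_0\ne0$ for almost every path.

Since $p'$ is analytic and vanishes to second order at $v=0$, (14) gives
$$\zeta_0'=-\kappa h^2\mu^{2\rho-1}(\xi_0+o(1)).$$
The terms $tT\zeta_1+t^2T\zeta_2$ in (6), and their derivatives in $s$, are $O(\mu^\rho)$. As $2\rho-1<\rho$, both $\|z-z(0)\|$ and $\|\dot z\|$ have exact order $\mu^{2\rho-1}$. Finally, $dz/dt=2\dot z/t$, and $\rho\ge3/4$ is equivalent to $(w_m/w_{m+1})^\nu\ge3$. **QED**

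The hypotheses of Theorem 5.2 hold, for example, for the $3\times3$ problem of minimizing $\operatorname{Tr}X$ over diagonal $X\succeq0$ with first entry $1$. So the uniqueness assumption in [21, Theorem 4.1] cannot be dropped. For problems of this kind, its conclusion fails on almost every path near the central path.

## 6 Affine Scaling Iterates.

The primal-dual affine scaling method with fixed step $\alpha$ is $z^{k+1}=z^k-\alpha\dot z^k$, where $\dot z^k$ solves the linear system in (3) at $z^k$. For an SDP, the gap after $k$ steps is $\mu_k=(1-\alpha)^k$ times the initial gap.

**Theorem 6.1** *Consider a sharp SDP with the dual HKM or the NT direction. Fix distinct weights, and let $\rho$ be as in (13). For almost every $z^0\in\mathcal M_w$ and every $\varepsilon>0$, there is $\alpha_0>0$ such that the following holds for $0<\alpha<\alpha_0$.*

*All iterates are strictly feasible, and they converge to a solution. The eigenvalues of $X^k_{11}Y^k_{11}/\mu_k$ converge to limits within $\varepsilon$ of $w_1,\dots,w_m$. For large $k$,*
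$$\mu_k^{\rho+\varepsilon}\le\operatorname{dist}(z^k,\mathcal S)\le\mu_k^{\rho-\varepsilon}.$$

*Proof.* Take $z^0$ whose path satisfies (14). In the coordinates (6), with $\sigma=\sqrt{1-\alpha}$, one iteration is
$$t^+=\sigma t,\qquad \zeta^+=\Delta_\sigma^{-1}\big(\zeta-\alpha\eta(t,\zeta)\big).$$
This map has the form $\mathrm{id}+\alpha F_\alpha$, where $F_\alpha$ is analytic in $(\alpha,t,\zeta)$ and $F_0$ is the field (8). It fixes every point with $v=0$.

By (12), there are linear coordinates $v=(v_1,\bar v)$ in which $-H(0,p_\infty)$ is diagonal. Its first entry is $\lambda=\rho-1/2$, and the others lie in $[\lambda+g,1/2]$ for some $g>0$. Fix $0<\varepsilon_1<\min(\lambda,g)/4$. For small $\alpha$, in a small neighborhood $\mathcal U$ of $(0,p_\infty)$ with compact closure in $\Omega$,
$$\|v^+-v-\alpha H(0,p_\infty)v\|\le\alpha\varepsilon_1\|v\|,\qquad \|p^+-p\|\le C\alpha\|v\|.$$

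Hence $\|v^+\|\le(1-\alpha(\lambda-\varepsilon_1))\|v\|$, and the total movement of $p$ is at most $C\|v\|/(\lambda-\varepsilon_1)$. Iterates that start close enough to $(0,p_\infty)$ therefore remain in $\mathcal U$ and converge. The required closeness does not depend on $\alpha$.

In the cone $\|\bar v\|\le|v_1|$ we also have
$$|v_1^+|\ge(1-\alpha(\lambda+2\varepsilon_1))|v_1|,\qquad \|\bar v^+\|\le(1-\alpha(\lambda+g-2\varepsilon_1))|v_1|.$$
So this cone is invariant.

By (14), at some time $s_1$ the continuous trajectory is in the interior of the cone and as close to $(0,p_\infty)$ as required. The iteration is a consistent one-step method for (8), so it converges to that trajectory uniformly on $[0,s_1]$ as $\alpha\to0$. For small $\alpha$, the iterates thus stay in $\Omega$ until they reach this region. The two-sided estimates for $v$ and Proposition 2.1(c) give the result once $\varepsilon_1$, $\mathcal U$ and $\alpha_0$ are small enough. **QED**

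## 7 Conclusion and Future Directions.

Under Assumptions 2.1 and 2.2, and for distinct weights, one linear condition decides the typical behavior of dual HKM paths. On a sharp problem they sort their weights and have error exponent strictly between $1/2$ and $1$. On any other problem they do not sort, and the exponent is $1/2$. For sharp SDPs, the rates of both dual HKM and NT paths are determined by the single ratio $w_m/w_{m+1}$ at the initial point.

Our results have several limits. For problems that are not sharp, we prove $Y_{12}=o(\sqrt\mu)$ and find the typical exponent, but we do not prove convergence. We treat the NT direction only for sharp SDPs, or for SDPs that become sharp when $X$ and $Y$ are interchanged. For repeated weights we obtain Theorem 3.1 but no exponent. Theorem 6.1 concerns small steps without centering, and its threshold $\alpha_0$ depends on the initial point.

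It would be useful to know whether a practical method can gain accuracy by keeping its weights apart, as (13) suggests.
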